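# The Asymptotic Price of Anonymity in Clustered Geometric Networks of Slowly Growing Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering is known to help an attacker match two social graphs. We ask how many edges a publisher must change to defeat every such attack. We use the geometric model of Chiasserini, Garetto and Leonardi, with dimension $k\ge2$, decay exponent $\beta>k$, and constant link and sampling probabilities $K$ and $s$, where $sK<1$. The average degree grows faster than $\log\log n$ and at most polylogarithmically. For degree $o(\sqrt{\log n})$ we find the price $b^*$ of anonymity, including its leading constant: with $b$ expected edits, optimal play identifies an expected fraction $(1-b/b^*)_++o(1)$ of the users. Polynomial-time strategies come within any fixed tolerance of this value on both sides, and the attack uses no seeds. The price is the cost of an optimal foam whose cells each carry $\log n$ nats of mutual information. In the plane with $\beta\ge3$, its constant is that of the hexagonal honeycomb. For degree $\Omega(\sqrt{\log n})$, anonymity requires changing a constant fraction of the edges.

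## I. Introduction

Removing the names from a social graph does little to protect its users. Narayanan and Shmatikov [2] showed that the names can often be restored by matching the graph to a second network on the same people. In the standard model of this attack [3], the two networks are independent edge samples of one ground-truth graph.

Much is known about attacks on an unmodified sample. For Erdős–Rényi graphs there are seeded algorithms [4], sharp information thresholds [5] and efficient seedless algorithms [6]. Information-theoretic guarantees extend to inhomogeneous graphs, including geometric ones [7], [8]. Spherical graphs of growing dimension are treated in [9].

Chiasserini, Garetto and Leonardi [1] isolated the role of clustering. In their geometric model, a few nearby seeds start a wave of correct matches that crosses the whole network. This picture suggests a question about the publisher. A wave can be stopped by walls, and walls are cheap in a geometric graph. Can a clustered network therefore be anonymized with few changes, and is there a better method than building walls?

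Earlier work does not answer this. Defences such as $k$-isomorphism [10] enforce a sufficient condition for privacy, while latent-space resampling [11] is evaluated against particular attacks. Matching under adversarial corruption has been studied for Erdős–Rényi graphs and Gaussian matrices [12], [13]. Robust asymmetry is known for random graphs without geometry [14].

We let the publisher insert and delete arbitrary edges in the model of [1]. We assume $k\ge2$, $\beta>k$, constant $K$ and $s$ with $sK<1$, and an average degree that is $\omega(\log\log n)$ and at most polylogarithmic. We obtain three results.

(i) For degree $o(\sqrt{\log n})$, we determine the first-order trade-off between the expected numbers of edits and of identified users. Building walls is asymptotically optimal, and it changes a vanishing fraction of the edges.

(ii) In that range, the cost is given by a variational problem for foams. Long links set its exponent when $\beta<k+1$. For $\beta\ge k+1$ it reduces to Kelvin's problem, so in the plane the honeycomb theorem gives an explicit constant.

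(iii) For degree $\Omega(\sqrt{\log n})$, a seedless polynomial-time attack withstands a small constant fraction of adversarial edits. This includes the case of logarithmic degree and constant clustering considered in [1].

Several ingredients come from elsewhere. Cutting graphs into small pieces is central to the theory of hyperfinite graphs [15], [16], and our greedy cutting step follows [15]. Thresholds that compare information per record with $\log n$ are known in database alignment [17], [18]. Estimating distances from common neighbors is an idea of [1]. The main new step is an attack that charges the publisher the exact cost of the walls, even when the publisher knows the attacker's graph.

## II. Notation and preliminaries

The ground-truth graph $G_T$ has $n$ nodes. The graphs $G_1$ and $G_2$ keep each of its edges independently with probability $s$. The publisher holds $G_1$. The attacker holds $G_2$, with names.

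A *defence* is a randomized rule that produces a graph $H$ on the same nodes. Its *cost* is $b=\mathbb E|H\triangle G_1|$, the expected number of edge insertions and deletions. The published graph is $\pi(H)$, where $\pi$ is an independent uniform permutation.

An *attack* receives $\pi(H)$ and $G_2$ and guesses the name of each published node. The guesses need not be distinct. Its *accuracy* is the expected fraction of correct guesses. A *seed* is a revealed pair $(v,\pi(v))$. Algorithms are given the model parameters and the numerical thresholds derived from them, but not the node positions.

Logarithms are natural, "polylog" means at most $(\log n)^{O(1)}$, and "w.h.p." means with probability $1-o(1)$. Implied constants depend only on the model constants unless a subscript indicates otherwise. For $E\subset\mathbb R^k$, we write $|E|$ for its volume and $\operatorname{Per}(E)$ for its perimeter, and set $\Delta_E(y)=|E\triangle(E+y)|$.

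Besides standard concentration inequalities, we use three published results.

**Concentration of cuts [19, Thm. 2.1].** *Consider a graph with independent edges on $N\to\infty$ nodes. If every nontrivial cut has expected size $\omega(\log N)$, then w.h.p. all cuts are within a factor $1\pm o(1)$ of their expectations.*

**Compactness for nonlocal perimeters [20, Thm. 1.2].** *Let $k\ge2$, and let $a_k$ be the mean of $|y_1|$ on the unit sphere. Let $\rho_j$ be radial probability densities converging weakly to the point mass at $0$. Suppose that subsets $E_j$ of a fixed cube satisfy*
$$\limsup_j\ a_k^{-1}\int \frac{\Delta_{E_j}(y)}{|y|}\rho_j(y)\,dy\le c<\infty .$$
*Then a subsequence converges in $L^1$ to a set of perimeter at most $c$.*

**Honeycomb theorem [21, Thm. 1-B].** *Define*
$$\sigma_k=\inf\frac{\frac12\left[\sum_i\operatorname{Per}(E_i)+\operatorname{Per}(\bigcup_iE_i)\right]}{\sum_i|E_i|},$$
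*over finite families of disjoint bounded sets in $\mathbb R^k$ with $0<|E_i|\le1$. Then $\sigma_2=12^{1/4}$, a value approached by large portions of the hexagonal tiling.*

## III. Clustered network model

In [1], nodes are independent uniform points on the $k$-dimensional unit torus, and the link probability begins to decay at distance $C(n)$. We take $C(n)$ as the unit of length. The torus then has side $M=1/C(n)$ and node density $m=nC^k(n)$. Given the positions $x_v$, edges of $G_T$ are independent, with probabilities
$$p_{uv}=Kf(x_u-x_v),\qquad f(y)=\min\{1,|y|^{-\beta}\}.$$
The average degree is $\Theta(m)$, and $\log f$ is $\beta$-Lipschitz. Throughout the paper, $k,\beta,K,s$ are fixed and
$$k\ge2,\quad \beta>k,\quad K,s\in(0,1],\quad sK<1,\quad \log\log n\ll m\le\text{polylog}.\tag{1}$$
W.h.p. all degrees are at most $m\log n$.

Two quantities determine the price. The first measures information. For a pair with link probability $p$, let $P_p$ be the joint law of its edge indicators in $G_1$ and $G_2$. Let $\mathcal L_p$ be the density of $P_p$ with respect to $\operatorname{Ber}(sp)^{\otimes2}$, and put
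$$I(p)=\mathbb E_{P_p}\log\mathcal L_p,\qquad \iota=\frac12\int_{\mathbb R^k}I(Kf(y))\,dy .$$
We have $I(p)>0$ for $0<p<1$ and $I(p)=O(p\log(e/p))$, so $0<\iota<\infty$. Given the positions, a large cube of volume $V$ carries about $\iota m^2V$ nats of mutual information.

The second measures the cost of walls. A *foam* is a finite family of disjoint bounded sets $E_i$ of positive volume, called cells. Put
$$P_f(E)=\int_E\int_{E^c}f(x-y)\,dy\,dx,\qquad \operatorname{Cut}=\frac12\Big[\sum_iP_f(E_i)+P_f\big(\textstyle\bigcup_iE_i\big)\Big].$$
Thus $\operatorname{Cut}$ is the total weight of the unordered pairs that the foam separates, with its exterior treated as one more class. Define
$$\mathcal F(V)=\inf\Big\{\operatorname{Cut}\Big/\sum_i|E_i|\ :\ |E_i|\le V\text{ for all }i\Big\}.$$

Let $W(R)=\int f(y)\min\{1,|y|/R\}\,dy$. For $R$ bounded away from zero, $W(R)$ has order $R^{k-\beta}$, $R^{-1}\log(2+R)$ or $R^{-1}$, according as $\beta$ is below, equal to or above $k+1$. Uniformly over such $R$,
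$$W(\Lambda R)/W(R)\to0\quad\text{as }\Lambda\to\infty.\tag{2}$$

**Lemma 1.** *(a) Every bounded set satisfies $P_f(E)=\Omega(|E|\,W(|E|^{1/k}))$, and a cube of side $L$ has $P_f=O(L^kW(L))$. Hence $\mathcal F(V)=\Theta(W(V^{1/k}))$.*

*(b) $\mathcal F(V)$ is non-increasing and $V^{(\beta-k)/k}\mathcal F(V)$ is non-decreasing. Hence $\mathcal F((1\pm\delta)V)=(1+O(\delta))\mathcal F(V)$ for $\delta\le1/2$.*

*Proof.* See Appendix A.

## IV. Overview and main results

Define the critical volume, the critical number of nodes and the price by
$$V^*=\frac{\log n}{\iota m^2},\qquad \ell^*=mV^*,\qquad b^*=sK\,nm\,\mathcal F(V^*).$$

**Theorem 1.** *Assume (1) and $m=o(\sqrt{\log n})$. Fix $\varepsilon>0$, and let $n$ be large.*

*(a) There is a polynomial-time defence of cost at most $(1+\varepsilon)b^*$ against which every attack has accuracy at most $\varepsilon$. The defence sees only $G_1$ and only deletes edges. The attack may have unlimited time, the positions of all named users, and $o(n/\ell^*)$ seeds.*

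*(b) There is a seedless polynomial-time attack whose accuracy against every defence of cost $b$ is at least*
$$1-\varepsilon-(1+\varepsilon)\,b/b^* .$$
*The defence may know the positions, $G_T$ and $G_2$.*

*Consequently, the best accuracy against the best defence of cost at most $b$ is $(1-b/b^*)_++o(1)$.*

The last statement follows from (b) and from running the defence in (a) with probability $\min\{1,b/((1+\varepsilon)b^*)\}$.

**Theorem 2.** *Assume (1) and $m\ge c\sqrt{\log n}$ for a fixed $c>0$. For every $\varepsilon>0$ and large $n$, a seedless polynomial-time attack has accuracy at least $1-\varepsilon-O_{c,\varepsilon}(b/(nm))$ against every defence of cost $b$. Again the defence may know the positions, $G_T$ and $G_2$.*

By Lemma 1, $b^*=o(nm)$ in Theorem 1. Under (1), a vanishing fraction of edits therefore suffices exactly when $m=o(\sqrt{\log n})$.

**Theorem 3.** *Let $k\ge2$ and $V=R^k\to\infty$. If $k<\beta<k+1$, then $\mathcal F(V)\sim c_{k,\beta}R^{k-\beta}$ for a constant $c_{k,\beta}\in(0,\infty)$. If $\beta\ge k+1$, then*
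$$\mathcal F(V)\sim\frac{\sigma_k\,\tau(R)}{R},\qquad \tau(R)=\frac12\int_{|y|\le R}f(y)\,|y_1|\,dy .$$

*Proof.* See Appendix D.

Evaluating $\tau$ in the plane gives the following formula.

**Corollary 1.** *Under the assumptions of Theorem 1, let $k=2$ and $\beta\ge3$. Then*
$$b^*\sim 12^{1/4}\,sK\sqrt{\iota}\ \frac{nm^2}{\sqrt{\log n}}\times\begin{cases}\dfrac{2\beta}{3(\beta-3)},&\beta>3,\\[2mm] \log\dfrac{\log n}{m^2},&\beta=3.\end{cases}$$

**Table I. Cost of reducing every attack to accuracy $o(1)$, under (1), with $R=(V^*)^{1/k}$**

| Scenario | Minimum cost |
|---|---|
| $m=o(\sqrt{\log n})$, $\beta<k+1$ | $(1+o(1))\,c_{k,\beta}\,sKnm\,R^{k-\beta}$ |
| $m=o(\sqrt{\log n})$, $\beta\ge k+1$ | $(1+o(1))\,\sigma_k\,sKnm\,\tau(R)/R$ |
| $m=\Omega(\sqrt{\log n})$ | $\Theta(nm)$ |

The defence cuts $G_1$ into pieces of slightly fewer than $\ell^*$ nodes. Each piece then carries too little information to be located among $n^{1-o(1)}$ alternatives.

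The attack compares small patches of the two graphs. Good agreement alone is not enough, since the publisher can assemble a convincing false patch from unrelated pieces. The attack therefore also measures how expensive a patch is to cut up. Deletions can lower this measure on correct patches, and insertions can raise it on false ones. Each edit is charged in only one of these two ways, which preserves the leading constant.

## V. The defence

In this section $m=o(\sqrt{\log n})$, so that $\sqrt{\log n}\ll\ell^*\ll\log n/\log\log n$. In particular, $\text{polylog}^{O(\ell^*)}=n^{o(1)}$.

### A. The cutting procedure

Let $\operatorname{Fr}_\ell$ be the least number of edges whose removal from $G_1$ leaves only components of at most $\ell$ nodes.

**Lemma 2.** *For fixed $a>0$, $\ \mathbb E\operatorname{Fr}_{a\ell^*}\le(1+o(1))\,sKnm\,\mathcal F(aV^*)$.*

*Proof.* Fix a small $\eta>0$. By Lemma 1, some foam with union $E$ has cell volumes at most $(1-\eta)aV^*$ and satisfies $\operatorname{Cut}/|E|\le(1+O(\eta))\mathcal F(aV^*)$.

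We turn it into a partition by the rounding method of [22]. Identify the torus with $[0,M)^k$. Draw independent translates of the foam, with shifts uniform on a cube that contains every shift for which $E$ meets $[0,M)^k$. Assign each point to its cell in the first translate that covers it.

Let $h(y)$ be the volume of the set of $z$ such that the foam separates $z$ from $z+y$. Consider two points at displacement $y$ and the first translate that covers either of them. It separates them with probability at most $h(y)/|E|$. Since $\frac12\int fh=\operatorname{Cut}$, the expected number of separated edges is at most
$$sKnm\operatorname{Cut}/|E|+O(nmW(M)).$$
The second term counts edges that wrap around the torus and is negligible.

Finally, delete all edges inside parts with more than $a\ell^*$ nodes. Condition on the partition of space and on the endpoints of an edge inside a part. The number of other nodes in that part is binomial with mean at most $(1-\eta)a\ell^*$. The extra cost is thus $O(nm)e^{-\Omega_{a,\eta}(\ell^*)}$, which is also negligible. Let $\eta\to0$. ∎

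Fix a small $\delta>0$ and a large $\Lambda$. The defence has two steps.

1. While the remaining graph has a connected set $T$ of at most $\Lambda\ell^*$ nodes with at most $\delta b^*|T|/n$ edges to the other remaining nodes, cut $T$ off. Let $U$ be the final remainder.
2. Split each removed set into connected pieces of at most $(1-\delta)\ell^*$ nodes, deleting as few edges as possible.

When all degrees are at most $m\log n$, there are $n^{1+o(1)}$ candidates for $T$, each with $n^{o(1)}$ partitions. Exhaustive search then takes polynomial time. If the degree bound fails, the defence leaves the graph unchanged.

By Lemmas 1 and 2, the cost is at most
$$\delta b^*+\mathbb E\operatorname{Fr}_{(1-\delta)\ell^*}\le(1+O(\delta))\,b^*.$$

To bound the remainder, take an edge set $F$ that attains $\operatorname{Fr}_{\Lambda\ell^*}$. Every component $T$ of $G_1[U]-F$ fails the test in step 1, and all its edges to $U\setminus T$ belong to $F$. Therefore $\delta b^*|U|/n\le2|F|$. Lemmas 1 and 2 and (2) give $\mathbb E|U|\le\delta n$ for large $\Lambda$.

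### B. Small pieces cannot be matched

Theorem 1(a) now follows from the next proposition, with $\delta$ small.

**Proposition 1.** *Partition the nodes, possibly using $G_1$, into a set $U$ and connected pieces of at most $(1-\delta)\ell^*$ nodes. Form $H$ by deleting the edges between parts. Any attack that is given the positions and $o(n/\ell^*)$ seeds is w.h.p. correct on at most $2\delta n$ nodes outside $U$.*

*Proof.* We use a Rényi change of measure, as in the strong converse for channel coding [23], together with a union bound over partitions. Write $D_{1+t}(P\|Q)=t^{-1}\log\mathbb E_Q(dP/dQ)^{1+t}$ and
$$I_t(p)=\sup\big\{D_{1+t}\big(P_p\,\|\operatorname{Ber}(q)\otimes\operatorname{Ber}(sp)\big):\ q\le sK,\ |\log(q/(sp))|\le t\big\}.$$
As $t\downarrow0$, $I_t(p)\downarrow I(p)$. In the expectation that defines the divergence, the outcome $(0,0)$ contributes at most $1+O(p)$ and the others contribute $O(p^{1-t})$. So $I_t(p)=O_t(p^{1-t})$, and $I_t(Kf)$ is integrable when $(1-t)\beta>k$. We can thus fix $t>0$ with $\frac12\int I_t(Kf)\le(1+\delta/2)\iota$.

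For each $v$, the sum $\frac12\sum_uI_t(p_{uv})$ has mean at most $(1+\delta/2)\iota m$ and variance $O_t(m)$. The absolute deviations of these sums add up to $o(nm)$ w.h.p. Hence w.h.p., for all node sets $S$,
$$\frac12\sum_{v\in S}\sum_{u\ne v}I_t(p_{uv})\le(1+\delta/2)\,\iota m|S|+o(nm).\tag{3}$$

Choose a polylogarithmic $r\ge\log n$ so that the expected number of edges longer than $r$ is $o(n/\log^2n)$. Call a piece *narrow* if its geometric diameter is at most $r\log n$. W.h.p., at most $n/\log n$ nodes lie in pieces that are not narrow. Also w.h.p., each node has polylog many others within distance $r\log n$. Condition on positions with this last property and (3), and fix the attacker's coins.

*Counting partitions.* Suppose that more than $2\delta n$ guesses outside $U$ are correct. Let $T_1,\dots,T_j$ be the narrow, seed-free pieces that contain a correctly named node, and mark one such node in each. Their union $S$ satisfies
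$$|S|\ge\delta n,\qquad j\log n\ge(1+\delta)\,\iota m|S|.\tag{4}$$
Call the partition, the seed set and the marks together a *skeleton*. To specify the partition, let each node either declare itself in $U$ or name the first node of its piece. A node in a narrow piece has polylog many choices, and at most $n/\log n$ nodes have up to $n$ choices. There are therefore $e^{O(n\log\log n)}=e^{o(nm)}$ skeletons.

Fix a skeleton that satisfies (4). Let $H'$ be obtained by cutting $G_1$ along its partition. Let $\mathcal E$ be the event that the attack, run on $\pi(H')$ with these seeds, names every marked node correctly. It suffices to prove $\mathbb P(\mathcal E)\le e^{-\Omega_\delta(nm)}$.

*Changing the measure.* List the nodes of each $T_i$, starting with its mark. Round their displacements from the mark to a grid of mesh $t/(\beta\sqrt k)$, and call the resulting list the *shape* of $T_i$. There are $n^{o(1)}$ shapes.

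Define a law $\mathbb Q$ by changing only the pairs inside each $T_i$. For such a pair, the $G_1$ indicator is independent of the $G_2$ indicator, and its mean is $sKf$ evaluated at the difference of the rounded displacements. Rényi divergence is nonnegative and adds over independent pairs. So $D_{1+t}(\mathbb P\|\mathbb Q)$ is at most the right side of (3).

Let $\Gamma$ be the group that permutes the pieces $T_i$ of equal shape, respecting their lists and fixing all other nodes. Under $\mathbb Q$, given $G_2$, the pairs $(\pi,H')$ and $(\pi\gamma^{-1},\gamma H')$ have the same law for every $\gamma\in\Gamma$. They also produce the same published graph and the same seeds. Hence the events "the guess for $\pi(v)$ is $\gamma(v)$ for every marked $v$" are equally likely. They are disjoint, so
$$\mathbb Q(\mathcal E)\le\frac1{|\Gamma|}\le\frac{(n^{o(1)})^j}{j!}=n^{-(1-o(1))j},$$
where we used $j\ge\delta n/\log n$. Hölder's inequality, (3) and (4) now give
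$$\mathbb P(\mathcal E)\le\big[\mathbb Q(\mathcal E)\,e^{D_{1+t}(\mathbb P\|\mathbb Q)}\big]^{t/(1+t)}\le e^{-\Omega_\delta(nm)}.\qquad∎$$

## VI. The attack

For the analysis we identify $\pi(H)$ with $H$, so the correct matching is the identity. Fix $\delta\in(0,1/10)$ and a constant $\Lambda$ that is large in terms of $\delta$. Set
$$g=\Big\lceil\frac m{\sqrt{\log n}}\Big\rceil,\quad \mu=\frac mg,\quad V=\frac{\log n}{\iota\mu^2},\quad L=\Lambda V^{1/k},\quad N=2\mu L^k,$$
$$\ell=\frac{1+\delta}{1-4\delta}\,\mu V,\qquad \kappa=(1-\delta)^2sK\mu\,\mathcal F\big((1+\delta)\ell/\mu\big).$$
Then $\mu\gg\log\log n$, $V\ge1/\iota$, $L\le\log n$ and $\text{polylog}^N=n^{o(1)}$. Moreover, either $g=1$ or $N=O_\delta(\mu)$.

The attack first assigns the published nodes independently and uniformly to $g$ groups, and discards the edges between groups. This step does nothing in the setting of Theorem 1. From now on, $H$ denotes the remaining graph, $A$ denotes $G_1$ restricted in the same way, and $B=G_2$.

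Let $b^+=|H\setminus A|$ and $b^-=|A\setminus H|$, and let $\operatorname{ed}(v)$ count these edits at $v$. The groups are independent of the defence, so
$$\mathbb E(b^++b^-)=b/g.\tag{5}$$

### A. Scores and distances

Choose a continuous function $\chi:[0,K]\to[0,1-\delta/2]$ that vanishes on some interval $[0,p_0]$ with $p_0>0$ and satisfies $\frac12\int\chi(Kf)I(Kf)\ge(1-\delta)\iota$. Define
$$\xi_p(a,a')=\log\big(1-\chi(p)+\chi(p)\mathcal L_p(a,a')\big).$$
This function is bounded, continuous in $p$, and zero for $p\le p_0$. For each $a\in\{0,1\}$,
$$\mathbb E_{a'\sim\operatorname{Ber}(sp)}\,e^{\xi_p(a,a')}=1,\qquad \mathbb E_{P_p}\xi_p\ge\chi(p)I(p).\tag{6}$$
The inequality follows from concavity of the logarithm. Fix $\lambda$ such that $Kf(y)\le p_0/2$ for $|y|\ge\lambda$.

Let $\mathcal B_w$ be the set of nodes within distance $\log^3n$ of $w$. Given estimates $\hat p_{uv}$ and a sequence $\eta_n\to0$, call $w$ *regular* if $|\mathcal B_w|\le m\log^{3k+1}n$ and every $u\in\mathcal B_w$ satisfies the following:

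- $|\hat p_{uv}-p_{uv}|\le\eta_n$ for all $v\ne u$;
- at most $2(2\lambda)^km$ nodes lie within distance $\lambda$ of $u$;
- every ball of radius $1/4$ centered within distance $1$ of $u$ contains a node.

**Lemma 3.** *There are estimates $\hat p_{uv}$, computable from $G_2$ in polynomial time, and a sequence $\eta_n\to0$ such that a given node is regular with probability $1-(\log n)^{-\omega(1)}$.*

*Proof.* See Appendix B.

The *district* $\mathcal D_w$ consists of the nodes within $\log^2n$ hops of $w$ in the graph of pairs with $\hat p>K/2$. If it has more than $m\log^{3k+1}n$ nodes, we replace it by the empty set. For regular $w$,
$$\{v:|x_v-x_w|\le\sqrt k\log n\}\subseteq\mathcal D_w\subseteq\mathcal B_w.\tag{7}$$
Indeed, hops from nodes of $\mathcal B_w$ have length at most $2$ and include all pairs at distance at most $1$. By the third property, one hop can bring us at least $1/2$ closer to any target farther than $1$.

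### B. The de-anonymization procedure

For a graph $G$, define
$$\Phi(G)=\min_{F\subseteq E(G)}\Big\{\frac{|F|}\kappa+\#\{\text{nodes in components of }G-F\text{ with more than }\ell\text{ nodes}\}\Big\}.$$
This quantity is at most the number of nodes, adds over components, and is zero on an isolated node. Adding an edge cannot lower it. Deleting an edge lowers it by at most $1/\kappa$.

A *hub* is a node of degree above $m\log^2n$ in $H$. A *patch* $(S,Y,\varphi)$ consists of:

- a set $S$ that is connected in $H$ and contains no hub;
- a set $Y$ of at most $N$ named nodes;
- an injection $\varphi:S\to Y$ such that $Y\subseteq\mathcal D_w$ for every $w\in\varphi(S)$.

For $v\in S$ and $y\in Y$, let $a_{vy}=1$ if $y$ is the image of an $H$-neighbor of $v$ in $S$, and let $a_{vy}=0$ otherwise. The *score* of $v$ and the *value* of the patch are
$$z_v=\frac12\sum_{y\in Y\setminus\{\varphi(v)\}}\xi_{\hat p_{\varphi(v)y}}\big(a_{vy},B_{\varphi(v)y}\big),\tag{8}$$
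$$\operatorname{val}=\Phi(H[S])-\frac1{\delta\iota\mu}\sum_{v\in S}\big((1-2\delta)\iota\mu-z_v\big)_+ .$$
We call the subtracted term the *penalty*.

Suppose that $\varphi(S)$ contains a regular node. Then replacing $\hat p$ by $p$ changes each score by $o(\mu)$. This is because only $\min\{N,O_\delta(m)\}=O_\delta(\mu)$ terms of (8) can be nonzero, and each changes by $o(1)$.

The attack finds weights $\alpha\ge0$ on the patches that maximize $\sum\alpha\operatorname{val}$. Each published node may belong to sets $S$ of total weight at most $1$. Each named node may belong to sets $\varphi(S)$ of total weight at most $1$. A node $v$ then selects a patch containing it with probability equal to that patch's weight, and receives the name $\varphi(v)$. If it selects no patch, its name is arbitrary.

There are $n^{2+o(1)}$ patches. Each value is computed by examining at most $N^N=n^{o(1)}$ partitions. Rounding the values to multiples of $1/n$ changes the objective by at most $1$, and the resulting linear program is solved in polynomial time.

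### C. Wrong matches

A *test at $w$* is a triple $(T,Y,\psi)$, where $T$ is connected in $A$, the set $Y\subseteq\mathcal B_w$ has at most $N$ nodes, and $\psi:T\to Y$ is injective. Compute scores as in (8), with $T,\psi,A,p$ in place of $S,\varphi,H,\hat p$. Let $Z$ be their sum over the nodes with $\psi(v)\ne v$.

Call $w$ *safe* if it is regular and every test at $w$ satisfies
$$Z\le\begin{cases}(1+\delta)\log n,&T\cap\mathcal B_w=\emptyset,\\ \delta\log n,&T\cap\mathcal B_w\ne\emptyset.\end{cases}\tag{9}$$
Safety does not depend on the defence.

**Lemma 4.** *A given node is safe w.h.p.*

*Proof.* Condition on the positions, the groups, and the edge indicators of all pairs not contained in $\mathcal B_w$. Add a clique on $\mathcal B_w$ to the revealed part of $A$. W.h.p. the resulting graph has polylogarithmic maximum degree, and every possible $T$ is connected in it. We thus have a fixed list of $n^{1+o(1)}$ candidate tests, of which $n^{o(1)}$ have $T\cap\mathcal B_w\neq\emptyset$.

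For a fixed candidate, $Z$ is a sum over the pairs $e$ in $Y$:
$$Z=\sum_e\theta_e\,\xi_{p_e}(a_e,B_e),\qquad\theta_e\in\{0,\tfrac12,1\}.$$
Here $a_e=A_{\psi^{-1}(e)}$ if $e\subseteq\psi(T)$, and $a_e=0$ otherwise.

If $T$ avoids $\mathcal B_w$, all the $a_e$ have been revealed, while the $B_e$ are independent and unrevealed. By (6) and Jensen's inequality, $\mathbb Ee^Z\le1$. So (9) fails with probability at most $n^{-1-\delta}$.

If $T$ meets $\mathcal B_w$, first remove the terms with $\theta_e>0$ and $\psi^{-1}(e)=e$. They come from transpositions, so there are at most $N$ of them and their sum is $o(\log n)$. In every other nonzero term, $a_e$ is independent of $B_e$, and the exponential of the term has mean at most $1$. Each term shares an underlying pair with at most two others. The terms can therefore be split into three classes of independent terms. Each class sum exceeds $(\delta/4)\log n$ with probability at most $n^{-\delta/4}$.

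A union bound in each case, together with Lemma 3, completes the proof. ∎

**Lemma 5.** *If $\varphi(S)$ contains a safe node, then the number of correct matches in the patch is at least*
$$\operatorname{val}-\frac{\operatorname{ins}(S)}\kappa-2\delta|S|-O_\delta\Big(\frac1\mu\sum_{v\in S}\operatorname{ed}(v)\Big),$$
*where $\operatorname{ins}(S)$ counts the inserted edges inside $S$.*

*Proof.* Let $w$ be the safe node. Remove the inserted edges from $H[S]$, and let $T$ be a remaining component with more than $\ell$ nodes. Let $T'$ be its set of wrongly matched nodes. By (7), $(T,Y,\varphi|_T)$ is a test at $w$.

For $v\in T$, the values of $a_{vy}$ in the test and in the patch differ only through edits at $v$. Hence
$$Z\ge(1-3\delta)\iota\mu|T'|-d_T,\qquad d_T=\sum_{v\in T}\Big[\big((1-2\delta)\iota\mu-z_v\big)_++O_\delta(\operatorname{ed}(v))\Big].$$

If $T$ avoids $\mathcal B_w$, then $T'=T$. By (9) and the choice of $\ell$, we have $Z\le(1-4\delta)\iota\mu|T|$, so $|T'|\le d_T/(\delta\iota\mu)$. If $T$ meets $\mathcal B_w$, then (9) gives $Z\le\delta\iota\mu|T|$. In both cases,
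$$|T'|\le2\delta|T|+\frac{d_T}{\delta\iota\mu}.$$
By definition, $\Phi(H[S])\le\operatorname{ins}(S)/\kappa+\sum_T|T|$, where the sum is over these large components. Subtracting the bounds on $|T'|$ proves the lemma. ∎

### D. Correct matches

Pack the torus with disjoint cubes of side $L$ that cover a fraction $1-o(1)$ of it. A *block* is the set of nodes of one group in one cube.

**Lemma 6.** *For large $\Lambda$, a given block $Y$ w.h.p. satisfies $|Y|=(1\pm\delta)\mu L^k$ and $\Phi(A[Y])\ge(1-\delta)|Y|$.*

*Proof.* See Appendix C.

**Lemma 7.** *For large $\Lambda$, the expected optimum of the linear program is at least*
$$(1-3\delta-o(1))\,n-\frac{\mathbb Eb^-+o(\mathbb Eb^+)}\kappa-O_\delta(b/m).$$

*Proof.* We may assume that all degrees in $G_T$ are at most $m\log n$, since the optimum always lies in $[0,n]$. There are then at most $2b^+/(m\log^2n-m\log n)$ hubs. Let $F^-$ consist of the edges of $A$ that were deleted or meet a hub. Then $|F^-|\le b^-+o(b^+)$.

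Call a block *good* if it satisfies Lemma 6 and all its nodes are regular. By Lemmas 3 and 6, each block is good w.h.p. For each good block $Y$, remove the hubs from $H[Y]$. By (7), each remaining component $S$ gives a patch $(S,Y,\mathrm{id})$. Giving all these patches weight $1$ is feasible. Their $\Phi$ terms sum to at least
$$\sum_{Y\text{ good}}\Phi(A[Y])-|F^-|/\kappa,$$
and the sum over $Y$ has expectation at least $(1-2\delta-o(1))n$.

It remains to bound the penalties. For a node $v$ in any block $Y$, put
$$z_v^0=\frac12\sum_{u\in Y\setminus\{v\}}\xi_{p_{uv}}(A_{uv},B_{uv}).$$
In the chosen patches,
$$z_v\ge z_v^0-o(\mu)-O_\delta\big(\operatorname{ed}(v)+\deg_{F^-}(v)\big).$$
By (5), the last term adds $O_\delta(b/m)$ to the expected total penalty.

Given the position and group of $v$, the variable $z_v^0$ is a sum of $n-1$ independent terms. Its variance is $O_\delta(\mu)$, and its mean is nonnegative by (6). If $v$ is farther than $\lambda$ from the boundary of its cube, the mean is at least $(1-\delta-o(1))\iota\mu$. Such a node contributes $o(1)$ to the remaining expected penalty, and any other node contributes at most $1/\delta+o(1)$. The boundary layer has relative volume at most $2k\lambda/L$, which is below $\delta^2$ for large $\Lambda$. These contributions total at most $(\delta+o(1))n$. ∎

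### E. Minimum number of edits

*Proof of Theorems 1(b) and 2.* Sum the bound of Lemma 5 with the optimal weights. The constraints on published nodes give
$$\sum\alpha\operatorname{ins}(S)\le b^+,\qquad\sum\alpha|S|\le n,\qquad\sum\alpha\sum_{v\in S}\operatorname{ed}(v)\le2(b^++b^-).$$
By the constraints on named nodes, the patches whose images contain no safe node have total weighted value at most the number of unsafe nodes. Its expectation is $o(n)$ by Lemma 4.

Lemma 5 charges insertions at rate $1/\kappa$, and Lemma 7 charges deletions at the same rate. Lemma 1 gives $g\kappa=(1-O(\delta))sKm\mathcal F(V)$. Using (5), the accuracy is therefore at least
$$1-5\delta-o(1)-\frac b{nm}\left(\frac{1+O(\delta)}{sK\,\mathcal F(V)}+O_\delta(1)\right).$$

If $m=o(\sqrt{\log n})$, then $g=1$, $V=V^*$ and $\mathcal F(V)\to0$. The term $O_\delta(1)$ is negligible, and Theorem 1(b) follows. If $m\ge c\sqrt{\log n}$, then $V=O_c(1)$. So $\mathcal F(V)$ is bounded below, and Theorem 2 follows. ∎

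## VII. Conclusions

Under assumptions (1), the geometry that carries a matching wave also determines the cost of stopping it. For degree $o(\sqrt{\log n})$, cutting along an optimal foam is an asymptotically cheapest defence. Insertions and knowledge of the attacker's graph give the publisher no first-order gain. Unlimited computation and knowledge of the positions give the attacker none. For degree $\Omega(\sqrt{\log n})$, the cost has the same order as the number of edges.

We have not determined the leading constant in the latter range. Bounded degree and vanishing $K$ are also outside our theorems. The results are asymptotic, and they measure distortion only by the number of edits: the optimal defence keeps almost every edge but destroys large-scale connectivity.

## Appendix A. Proof of Lemma 1

(a) We have
$$P_f(E)=\frac12\int f\Delta_E,\qquad\int\big(2|E|-\Delta_E(y)\big)\,dy=2|E|^2 .$$
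So $\Delta_E$ has mean at least $|E|$ on any annulus $\{r\le|y|<2r\}$ of volume at least $2|E|$. For a smaller annulus, dilate it by the least integer $j$ that gives this volume, and use $\Delta_E(jy)\le j\Delta_E(y)$. On every such annulus, the mean of $\Delta_E$ is therefore $\Omega(|E|\min\{1,r/|E|^{1/k}\})$. The function $f$ varies by a factor of at most $2^\beta$ on each annulus. Summing over dyadic $r$ gives the lower bound.

For a cube of side $L$, use $\Delta_E(y)=O(L^k\min\{1,|y|/L\})$. The estimate for $\mathcal F$ follows because $W$ is non-increasing and a single cube is a foam.

(b) The first assertion is immediate. For $t\le1$ we have $f(ty)\le t^{-\beta}f(y)$. Shrinking a foam by the factor $t$ thus multiplies its volume by $t^k$ and its cut by at most $t^{2k-\beta}$. Hence $\mathcal F(t^kV)\le t^{k-\beta}\mathcal F(V)$. ∎

## Appendix B. Proof of Lemma 3

The convolution $f*f$ is a continuous radial function $\phi(r)$ that tends to zero. It is strictly decreasing. Indeed, $f$ is a mixture of indicators of balls whose radii have positive density on $(1,\infty)$. The overlap of two balls is non-increasing in the distance between their centers, and is strictly decreasing while their boundaries cross.

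There is therefore a uniformly continuous $\Psi:[0,\infty)\to[0,K]$ with $\Psi(0)=0$ and $\Psi(\phi(|y|))=Kf(y)$. Let $N_{uv}$ count the common neighbors of $u$ and $v$ in $G_2$, and set
$$\hat p_{uv}=\Psi\big(N_{uv}/(s^2K^2m)\big).$$

Fix $u$ and a constant $h>0$. Put $r_0=(\log n)^h$ and $\zeta=(\log\log n/m)^{1/3}$.

Given $x_u,x_v$ at distance $r\le r_0$, the count $N_{uv}$ is binomial with mean $s^2K^2m(\phi(r)+o(1))$. The error is uniform for $r\le\sqrt M$. The count deviates from its mean by more than $\zeta m$ with probability at most $2e^{-\Omega(\zeta^2m)}=(\log n)^{-\omega(1)}$. The expected number of such nodes $v$ is polylogarithmic.

For $r>r_0$, any common neighbor is at distance at least $r/2$ from $u$ or from $v$. So the conditional mean of $N_{uv}$ is $O(mr^{-\beta})$. The probability that any such $v$ has $N_{uv}>0$ is $O(m^2r_0^{k-\beta})$. When $N_{uv}=0$, we have $\hat p_{uv}=0$ and $p_{uv}=o(1)$.

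Since $h$ can be arbitrarily large, the first property in the definition of regularity fails at $u$ with probability $(\log n)^{-\omega(1)}$, for a suitable $\eta_n\to0$. The second fails with probability $e^{-\Omega(m)}$. So does the third, because each ball in question contains one of a bounded number of fixed small cubes.

Finally, the size bound holds for all the sets $\mathcal B_w$ with probability $1-n^{-\omega(1)}$. In that event, each failing node $u$ makes only polylog many nodes irregular. The lemma follows by symmetry. ∎

## Appendix C. Proof of Lemma 6

Let $Q$ be the cube of the block. Divide it into equal subcubes whose side is a constant up to a factor $2$, and is small in terms of $\delta$. There are polylog many subcubes, and $\mu\gg\log\log n$. So w.h.p. each contains $1+o(1)$ times its expected number of nodes of $Y$. Condition on such positions and groups. This gives the bound on $|Y|$.

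Split each subcube into regions of equal volume, one for each of its nodes. Each region has volume $(1+o(1))/\mu$. For $T\subseteq Y$, let $E_T$ be the union of the regions of its nodes.

Every nontrivial cut of $Y$ splits the nodes of some two adjacent subcubes. There are $\Omega_\delta(\mu)$ of these nodes, all within distance $1$ of each other. Every cut thus has expected size $\Omega_\delta(\mu)\gg\log|Y|$, and [19] applies. Since $\log f$ is Lipschitz and the subcubes are small, w.h.p. every $T\subseteq Y$ satisfies
$$e_A(T,Y\setminus T)\ge(1-\delta)\,sK\mu^2\int_{E_T}\int_{Q\setminus E_T}f(x-y)\,dy\,dx,\tag{10}$$
where $e_A$ counts the edges of $A$ between two sets.

Take any edge set $F$. Let $T_1,T_2,\dots$ be the components of $A[Y]-F$ with at most $\ell$ nodes. Let $j$ be their total size, and let $T_0$ contain all other nodes. We may assume $j>0$. The sets $E_{T_i}$, $i\ge1$, form a foam with cell volumes at most $(1+\delta)\ell/\mu$ and total volume at least $(1-\delta)j/\mu$. The pairs it separates inside $Q$ have weight at least $\operatorname{Cut}-P_f(Q)$. Summing (10) over $i\ge0$ and dividing by two gives
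$$|F|\ge(1-\delta)sK\mu^2\big[\operatorname{Cut}-P_f(Q)\big]\ge\kappa j-O\big(\mu^2L^kW(L)\big).$$
By Lemma 1 and (2), the last term is at most $\delta\kappa|Y|$ for large $\Lambda$. Hence $|F|/\kappa+|T_0|\ge(1-\delta)|Y|$. ∎

## Appendix D. Proof of Theorem 3

If $\beta<k+1$, Lemma 1 shows that $R^{\beta-k}\mathcal F(R^k)$ is positive, non-decreasing and bounded. It therefore converges.

Let $\beta\ge k+1$ and write $\tau=\tau(R)$, so that $\tau/R=\Theta(W(R))$. Define the rescaled perimeter
$$P_R(E)=\frac{P_f(RE)}{\tau R^{k-1}}=\frac R{2\tau}\int f(y)\,\Delta_E(y/R)\,dy .$$
The *ratio* of a foam is its cut, computed with $P_R$, divided by its volume. Then $R\mathcal F(R^k)/\tau$ is the infimum of the ratio over foams with cell volumes at most $1$. We must show that it tends to $\sigma_k$.

*Upper bound.* A set of finite perimeter with outer normal $\nu$ satisfies $\Delta_E(y)\le\int_{\partial^*E}|y\cdot\nu|$. The range $|y|\le R$ therefore contributes at most $\operatorname{Per}(E)$ to $P_R(E)$. The rest contributes $O(|E|R^{k+1-\beta}/\tau)=o(1)$. Applying this to a fixed foam that nearly attains $\sigma_k$ shows that the upper limit is at most $\sigma_k$.

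*Lower bound.* Let $\sigma$ be the lower limit. Along a subsequence, choose foams whose ratios tend to $\sigma$. Fix a small $\varepsilon>0$.

First we confine each foam to a fixed cube. Intersect it with the cubes of a uniformly shifted grid of side $\Lambda$, and regard the part in each cube as a separate foam. The expected sum of their cuts exceeds the original cut by at most $O(W(\Lambda R)/W(R))$ times the volume. By (2), for large fixed $\Lambda$, one of these foams has ratio at most $\sigma+\varepsilon$.

Next we remove the tiny cells. By Lemma 1, a cell of volume at most $\eta$ satisfies
$$P_R(E)=\Omega\big(|E|\,W(\eta^{1/k}R)/W(R)\big).$$
By (2), this is at least $|E|/\varepsilon$ for small fixed $\eta$ and large $R$. Such cells thus make up a fraction $O(\varepsilon)$ of the volume. Merging them into the exterior does not increase the cut. We obtain foams in a fixed cube, with ratio at most $\sigma+O(\varepsilon)$ and with at most $\Lambda^k/\eta$ cells, each of volume between $\eta$ and $1$.

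Finally, let $\rho_R$ be the probability density proportional to $f(Rz)|z|$ on the unit ball. It concentrates at $0$, because $\tau(aR)/\tau(R)\to1$ for every fixed $a\in(0,1)$. By the definition of $\tau$,
$$P_R(E)\ge a_k^{-1}\int\frac{\Delta_E(z)}{|z|}\,\rho_R(z)\,dz .$$
Pass to a subsequence along which the number of cells is constant and the rescaled perimeters of the cells and of their union converge. Apply [20] to each cell and to the union. The limit is a foam with cell volumes at most $1$ whose ordinary perimeter ratio is at most $\sigma+O(\varepsilon)$. Hence $\sigma_k\le\sigma+O(\varepsilon)$, and letting $\varepsilon\to0$ completes the proof. ∎
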